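# Understanding the limits of axial attention in single location regression: sharp rates and orthogonal keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pantea and Dieuleveut (2026) proved that erf axial attention is asymptotically Bayes optimal for single location regression on an $M\times N$ grid when the signal satisfies $\ell\gg\sqrt{MN}$, the condition known for global attention. We determine how far this can be improved. We find the best achievable excess risk up to constant factors, over all parameters and temperatures, for a class of activations that includes erf, tanh and the identity. On an $n\times n$ grid, the exact threshold is $\ell\gg n$ for global attention, $\ell\gg n^{2/3}$ for axial attention with a shared key, and $\ell\gg n^{1/2}$ with separate row and column keys. The last threshold is attained by two orthogonal keys. Below $n^{2/3}$, Bayes optimality is incompatible with learning the planted key in both layers: one key must be asymptotically at least $45^\circ$ away from it. We also find the shared-key rate for any number of axes and any grid shape.

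## 1 Introduction

Axial attention (Ho et al., 2019) processes a grid of tokens one axis at a time. Several time series foundation models use it because it is cheaper than global attention. Since it restricts the flow of information, one might expect a statistical cost.

Pantea and Dieuleveut (2026), henceforth PD, study this issue in the single location regression (SLR) model of Marion et al. (2025). One of $MN$ Gaussian tokens is shifted by $\ell k^*$, and the target is a linear function of that token. Their predictor applies erf attention along rows and then along columns, with the same key in both steps. Their Proposition 3 shows that the oracle key $k^*$ gives Bayes optimality when $\ell\gg\sqrt{MN}$. They motivate key sharing by the fact that only $k^*$ reveals the location. This leaves a question: *how much signal does axial attention need, and is the oracle key the right one to use?*

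Our contributions are as follows.

- In Section 2, we define the predictor obtained by removing the constraints that PD place on the weight matrices.
- In Section 3, we give matching upper and lower bounds for global, shared-key and free-key attention. Each improves polynomially on the one before. We also characterize the key alignments that permit the last improvement.
- In Section 4, we treat $q$ axes. On a cube of side $n$, the free-key threshold is $\sqrt n$ for every $q$, while the exponent of the shared-key threshold tends to $1$.

The closest earlier results concern a single axis. Marion et al. prove that $\ell^2\gg L$ suffices for $L$ tokens. Duranthon et al. (2026) show that softmax attains the Bayes risk. They also compute the minimal risk of an affine activation on an invariant manifold, which has order $\min(1,L/\ell^2)$. Our global bound is a version of this baseline that holds for all parameters. Zhao et al. (2026) compare alternating-axis and row-token architectures on a different, in-context task.

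Our proofs use three classical ideas: replacing a square by a product of independent factors to remove its mean, splitting a uniform component off a distribution (Nummelin, 1978), and the two-point method (Le Cam, 1973).

## 2 SLR model and axial attention predictors

**Single location regression model.** Let $k^*,v^*\in\mathbb R^d$ be orthonormal, with $d\ge3$. Let $\ell\ge1$, $\gamma>0$ and $M,N\ge2$. A location in $[M]\times[N]$ is drawn from an arbitrary law. Given the location, the tokens $X_{ij}$ are independent. The token at that location is $X_\star\sim\mathcal N(\ell k^*,\gamma^2I_d)$. The others, called background tokens, are $\mathcal N(0,I_d)$.

The target is $Y=X_\star^Tv^*+\xi$, where $\xi$ is independent centered noise of variance $\epsilon^2$. The excess risk of a predictor $T$ is
$$\mathcal E=\mathbb E(Y-T)^2-\epsilon^2=\mathbb E(X_\star^Tv^*-T)^2 .$$
As in PD, asymptotic Bayes optimality means $\mathcal E\to0$.

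**The predictor.** Let $\mathcal A$ be the set of nonzero, odd, nondecreasing $C^1$ functions that are concave on $[0,\infty)$. Given $\sigma\in\mathcal A$, unit keys $k_r,k_c$, a value $v\in\mathbb R^d$ and inverse temperatures $\lambda_r,\lambda_c>0$, set
$$T=\sum_{i=1}^M\sigma(\lambda_c k_c^TW^{(i)})\,v^TW^{(i)},\qquad W^{(i)}=\sum_{j=1}^N\sigma(\lambda_rk_r^TX_{ij})X_{ij}.\tag{1}$$
PD study the case $\sigma=\operatorname{erf}$, $k_r=k_c$, $|v|=1$. We write $\kappa_r=k_r^Tk^*$, $\kappa_c=k_c^Tk^*$ and $\rho=k_r^Tk_c$.

**Remark 1.** Formula (1) covers the general single-head layer of PD, with a componentwise activation and a scalar output read at their register tokens $x_r,x_c$. For arbitrary weight matrices, take $k_r\propto K_rQ_r^Tx_r$, $k_c\propto V_rK_cQ_c^Tx_c$ and $v=V_rV_cO_c$, and absorb the norms of the keys into the temperatures.

Let $\mathcal E_{\rm free}$ be the infimum of $\mathcal E$ over all keys, values and temperatures. Let $\mathcal E_{\rm shared}$ be the infimum under the constraint $k_r=k_c$. Let $\mathcal E_{\rm global}$ be the infimum over the predictors $\sum_{ij}\sigma(\lambda k^TX_{ij})v^TX_{ij}$.

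## 3 Statistical analysis

### 3.1 Optimal rates

We write $a\wedge b=\min(a,b)$, and $a\asymp b$ if $a/b$ lies between two positive constants.

**Theorem 1.** *For every $\sigma\in\mathcal A$, with constants depending only on $\gamma$,*
$$\mathcal E_{\rm global}\asymp1\wedge\frac{MN}{\ell^2},\qquad
\mathcal E_{\rm shared}\asymp1\wedge\Big(\frac N{\ell^2}+\frac{MN^3}{\ell^6}\Big),\qquad
\mathcal E_{\rm free}\asymp1\wedge\Big(\frac N{\ell^2}+\frac{MN^2}{\ell^6}\Big).$$

Thus Bayes optimality is achievable if and only if $\ell$ exceeds the following threshold by a diverging factor.

| Architecture | Threshold | $M=N=n$ |
|---|---|---|
| Global | $M^{1/2}N^{1/2}$ | $n$ |
| Axial, shared key | $M^{1/6}N^{1/2}$ | $n^{2/3}$ |
| Axial, free keys | $\max(N^{1/2},M^{1/6}N^{1/3})$ | $n^{1/2}$ |

Unlike the sufficient condition of PD, the axial thresholds depend on the order of the axes. On a grid with sides $2$ and $n$, the threshold is $n^{1/6}$ if the short axis comes first and $n^{1/2}$ otherwise.

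Here is the intuition for the upper bounds. Take $\lambda_r=\lambda_c=1/\ell$. The summary $W^{(i)}$ of a background row has a mean of order $N/\ell$ along $k_r$ and fluctuations of order $\sqrt N/\ell$. Its column gate therefore has order $(|\rho|N+\sqrt N)/\ell^2$, and the background rows add a variance of order $MN^2(1+N\rho^2)/\ell^6$. The row step leaves a copy of its own key in every summary. A shared column key mistakes that copy for signal, and an orthogonal one ignores it.

Both axial thresholds are reached in the normalization of PD.

**Proposition 2.** *Let $\sigma=\operatorname{erf}$, $v=v^*$ and $k_r,k_c\perp v^*$, with $\kappa_r,\kappa_c$ bounded below by a positive constant. Then $\mathcal E\to0$ whenever*
$$\lambda_r\ell\to\infty,\quad\lambda_c\ell\to\infty,\quad N\lambda_r^2\to0,\quad MN^2(1+N\rho^2)\lambda_r^4\lambda_c^2\to0 .$$

**Remark 2 (Splitting a trained key).** Theorem 5 of PD shows that projected gradient descent converges to $(k,v)=\pm(k^*,v^*)$, for small inverse temperatures and steps and a generic initialization on their invariant manifold. Given this limit, choose any unit $u\perp k,v$ and set
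$$k_r=(k+u)/\sqrt2,\qquad k_c=(k-u)/\sqrt2 .$$
The joint sign does not affect (1). By Proposition 2, resetting the temperatures now reaches the free-key threshold with no further training.

### 3.2 Aligning both keys with the oracle is suboptimal

Small perturbations of the oracle do not give this gain.

**Theorem 3.** *Fix $\delta\in(0,1]$. Every predictor (1) with $\kappa_r^2+\kappa_c^2\ge1+\delta$ satisfies*
$$\mathcal E\ge c(\gamma,\delta)\Big[1\wedge\Big(\frac N{\ell^2}+\frac{MN^3}{\ell^6}\Big)\Big].$$
*Conversely, let $d\ge4$ and fix nonzero $\kappa_r,\kappa_c$ with $\kappa_r^2+\kappa_c^2\le1$. Some predictor with these alignments satisfies $\mathcal E\le C(\gamma,\kappa_r,\kappa_c)\,\mathcal E_{\rm free}$.*

Consider the regime $\ell^2\gg N$ and $MN^2\ll\ell^6=O(MN^3)$. Bayes optimal sequences of predictors exist there, and all of them satisfy
$$\limsup\,(\kappa_r^2+\kappa_c^2)\le1 .$$
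The oracle has $\kappa_r^2+\kappa_c^2=2$. Although only $k^*$ carries information about the location, one of the keys must be asymptotically at least $45^\circ$ from $\pm k^*$.

## 4 More than two axes

Consider the same model on an $n_1\times\dots\times n_q$ grid, with all $n_s\ge2$ and $d\ge q+1$. Stage $s$ removes axis $s$ by applying $w\mapsto\sigma(\lambda_sk_s^Tw)w$ to every entry and summing along that axis. The prediction is the inner product of the final vector with $v$. Formula (1) is the case $(n_1,n_2)=(N,M)$, and global attention is the case $q=1$.

Set $L_0=\Gamma_0=\Delta_0=1$ and $R_0=\ell$. For $s\ge1$, set
$$L_s=n_1\cdots n_s,\quad R_s=\max\Big(1,\frac{R_{s-1}^2}{n_s}\Big),\quad\Delta_s=\frac{L_s}{(R_0\cdots R_{s-1})^2},\quad\Gamma_s=\frac{n_s}{\ell^2}\Gamma_{s-1}^2 .$$
Informally, $R_s$ is the best contrast between informative and background key scores after $s$ shared-key stages.

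**Theorem 4.** *For every $\sigma\in\mathcal A$, with constants depending only on $\gamma$ and $q$,*
$$\mathcal E_{\rm shared}\asymp1\wedge\max_{1\le s\le q}\Delta_s,\qquad
c\Big(1\wedge\frac{n_1}{\ell^2}\Big)\le\mathcal E_{\rm free}\le C\Big(1\wedge\max_{1\le s\le q}\Gamma_s\Big).$$
*In particular, $\mathcal E_{\rm free}\asymp1\wedge(n_1/\ell^2)$ if $n_1=\max_sn_s$.*

**Corollary 5.** *Fix $q$ and let $n_1=\dots=n_q=n\to\infty$. Free keys can be Bayes optimal if and only if $\ell\gg\sqrt n$. A shared key can be Bayes optimal if and only if $\ell\gg n^{\alpha_q}$, where*
$$\alpha_q=1-\max_{1\le s\le q}\frac{2s-q}{2^{s+1}-2}.$$

The exponents are $\frac12,\frac23,\frac{11}{14},\frac67,\frac9{10},\dots$ and tend to $1$. Global attention needs $\ell\gg n^{q/2}$. With orthogonal keys, axial attention therefore handles $n^q$ tokens with the signal that global attention needs for $n$.

## 5 Conclusion and discussion

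Within this class of activations, axial attention is statistically better than global attention, and key sharing has a polynomial cost. Between the two axial thresholds, recovering the planted key in both layers prevents optimal prediction.

These lower bounds are limits of the architecture. Selecting the token that maximizes $X^Tk^*$ succeeds once $\ell^2\gg\log L_q$. Our bounds do not cover layers with softmax on both axes, biases inside the activation, or several heads. We leave open the free-key rate for general shapes with $q\ge3$, and whether gradient descent on separate keys finds an orthogonal pair.

## A Notation and reductions

Positive constants $c,C$ may change between occurrences. They depend only on the quantities allowed in the statement being proved.

We write $Z=O_*(a)$ if $\|Z\|_p\le C_pa$ for every finite $p$. Such bounds multiply, by Hölder's inequality. A sum of $n$ independent centered $O_*(a)$ variables is $O_*(a\sqrt n)$, by the Marcinkiewicz–Zygmund inequality.

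By symmetry, we fix the location of $X_\star$. Absorb the temperatures into activations $\sigma_s\in\mathcal A$, and put $\phi_s(w)=\sigma_s(k_s^Tw)w$. Let $W_s$ be the output of stage $s$ on a block of background tokens, and $\tilde W_s$ its output on the block containing $X_\star$. Then $W_s$ is a sum of $n_s$ independent copies of $\phi_s(W_{s-1})$, and
$$\tilde W_0=X_\star,\qquad\tilde W_s=\phi_s(\tilde W_{s-1})+S_s,\qquad T=v^T\tilde W_q,$$
where $S_s$ is a sum of $n_s-1$ such copies. The vectors $X_\star,S_1,\dots,S_q$ are independent. Write
$$g_s=\sigma_s(k_s^T\tilde W_{s-1}),\qquad y=X_\star^Tv^*\sim\mathcal N(0,\gamma^2).$$

**Signs and scales.** Each $\phi_s$ is even, so negating a key changes $T$ at most by a sign, which $v$ absorbs. We may therefore assume $\kappa_s:=k_s^Tk^*\ge0$. For $a>0$, the predictor is also unchanged if we replace $\sigma_s$ by $a\sigma_s$ and $\sigma_{s+1}$ by $a^{-1}\sigma_{s+1}(\cdot/a)$. When $s=q$, the second replacement is $v\to v/a$.

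**Lower bounds.** We prove them for arbitrary $\sigma_1,\dots,\sigma_q\in\mathcal A$, so these rescalings are allowed. By projecting the tokens on the span of $k^*,v^*,v,k_1,\dots,k_q$, we may also assume $d\le q+3$.

**Upper bounds.** It suffices to treat linear activations $\sigma_s(x)=a_sx$ with $a_s>0$. Indeed, by rescaling, the activations $a_s\sigma(\beta x)/(\beta\sigma'(0))$ define a predictor of the allowed form. As $\beta\to0$ they converge locally uniformly to $a_sx$, and their absolute values are at most $a_s|x|$. The risks converge by dominated convergence. The choice $v=0$ gives $\mathcal E=\gamma^2$, which accounts for the truncation at $1$.

Every stage outputs a weighted sum of tokens. Let $\Omega_s$ and $\tilde\Omega_s$ be the Euclidean norms of the weights of the background tokens in $W_s$ and $\tilde W_s$. If $v=v^*$ and all keys are orthogonal to $v^*$, the weights are independent of the tokens' coordinates along $v^*$. Hence
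$$\mathcal E=\gamma^2\,\mathbb E(1-g_1\cdots g_q)^2+\mathbb E\tilde\Omega_q^2.\tag{2}$$

## B Proofs for Section 3

We use Theorem 4, whose proof in Appendix C does not depend on this section.

### B.1 Proofs of Theorems 1 and 3

Theorem 4 with $q=1$ gives the global rate. For $q=2$ and $N\le\ell^2$, we have $\Delta_1=\Gamma_1=N/\ell^2$, $\Delta_2=MN^3/\ell^6$ and $\Gamma_2=MN^2/\ell^6$. So Theorem 4 also gives the shared-key rate, the free-key upper bound, and the bound $\mathcal E\ge c(1\wedge N/\ell^2)$ for all keys. The construction for the converse in Theorem 3 is in Appendix C.1.

We may therefore assume $N\le\ell^2$ and $\mathcal E\le\gamma^2/4$. It remains to prove
$$\mathcal E\ge cMN^{m+1}/\ell^6,\tag{3}$$
with $m=1$ for arbitrary keys and $m=2$ when $\kappa_r^2+\kappa_c^2\ge1+\delta$.

Normalize so that $\sigma_1(1)=1$ and $|v|=1$. Write $W,\tilde W,S$ for $W_1,\tilde W_1,S_1$, and put
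$$F(w)=\sigma_2(k_c^Tw)\,v^Tw,\qquad\tau=\sigma_2(N^{m/2})/N^{m/2}.$$
Independence of the rows gives
$$\mathcal E=\operatorname{Var}(y-F(\tilde W))+(M-1)\operatorname{Var}F(W)+\big(\mathbb EF(\tilde W)+(M-1)\mathbb EF(W)\big)^2.\tag{4}$$
We will prove two estimates.

- **(I)** $\operatorname{Var}F(\tilde W)\le C\tau^2\ell^6$ and $|\mathbb EF(\tilde W)|\le C\tau\ell^4$.
- **(II)** Either $\operatorname{Var}F(W)\ge c\tau^2N^{m+1}$ or $|\mathbb EF(W)|\ge c\tau N^m$.

**These estimates imply (3).** Since $\mathcal E\le\gamma^2/4$, the first term of (4) forces $\operatorname{Var}F(\tilde W)\ge\gamma^2/4$. So $\tau\ge c\ell^{-3}$ by (I). In the first case of (II), the second term of (4) gives (3). In the second case, the third term gives
$$cM\tau N^m\le C\tau\ell^4+\gamma/2\le C\tau\ell^4 .$$
Then $MN^{m+1}/\ell^6\le CN/\ell^2\le C\mathcal E$, which is (3) again.

**Row summaries.** Let $G\sim\mathcal N(0,1)$ and $\mu=\mathbb E[G\sigma_1(G)]$. Lemma 7(a) gives $c\le\mu\le2$ and $\phi_1(W_0)=O_*(1)$. Hence
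$$W=N\mu k_r+O_*(\sqrt N),\qquad S=(N-1)\mu k_r+O_*(\sqrt N).$$
By Lemma 7(a,c), $\phi_1(X_\star)=\phi_1(\ell k^*)+O_*(\ell)$. Thus $\tilde W=w_0+O_*(\ell)$, where
$$w_0=\ell\sigma_1(\kappa_r\ell)k^*+(N-1)\mu k_r,\qquad|w_0|\le C\ell^2 .$$
Lemma 7(a) gives $|\sigma_2(k_c^Tw_0)|\le C\tau\ell^2$, so $|F(w_0)|\le C\tau\ell^4$. Moreover,
$$F(\tilde W)-F(w_0)=\big(\sigma_2(k_c^T\tilde W)-\sigma_2(k_c^Tw_0)\big)v^T\tilde W+\sigma_2(k_c^Tw_0)\,v^T(\tilde W-w_0).$$
Therefore (I) follows once we show
$$\sigma_2(k_c^T\tilde W)-\sigma_2(k_c^Tw_0)=O_*(\tau\ell).\tag{5}$$

**Case 1: arbitrary keys, $m=1$.** Lemma 7(c) with $u=\sqrt N$ gives (5).

For (II), condition on the scores $G_j=k_r^TX_j$ of a background row. Put $A=\sum_jG_j\sigma_1(G_j)$ and $B=\sum_j\sigma_1(G_j)^2$. For a unit vector $u$, the variable $u^TW$ is conditionally Gaussian with second moment
$$(u^Tk_r)^2A^2+\big(1-(u^Tk_r)^2\big)B.\tag{6}$$
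Both $A^2$ and $B$ are at least $K=\#\{j:|G_j|\ge1\}$. By Lemma 8(a), $K\ge cN$ with probability at least $c$. On that event, Lemma 8(b) shows that $|k_c^TW|$ and $|v^TW|$ both exceed $\sqrt K/8$ with conditional probability at least $1/2$. When they do, $|F(W)|\ge c\tau N$ by Lemma 7(a). So $\mathbb EF(W)^2\ge c\tau^2N^2$, which gives (II).

**Case 2: aligned keys, $m=2$.** By Case 1, we may assume that $N$ exceeds any given constant. We have $\kappa_r,\kappa_c\ge\sqrt\delta$. Write $\kappa_r=\cos a$ and $\kappa_c=\cos b$ with $a,b\in[0,\pi/2]$. Then $\cos(a+b)\cos(a-b)=\kappa_r^2+\kappa_c^2-1\ge\delta$, so $\rho\ge\cos(a+b)\ge\delta$.

In particular, $k_c^Tw_0\ge\delta\mu N/2$. By Lemma 7(b), $\sigma_2$ is $C\tau$-Lipschitz on $[\delta\mu N/4,\infty)$. The event $\mathcal B=\{k_c^T\tilde W<\delta\mu N/4\}$ requires one of
$$k_r^TX_\star<0,\qquad k_c^TX_\star<0,\qquad|S-\mathbb ES|\ge\delta\mu N/4 .$$
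Since $\ell^2\ge N$, each has probability at most $C_pN^{-p}$ for every $p$. So $N\mathbf 1_{\mathcal B}=O_*(1)$. Use the Lipschitz bound off $\mathcal B$, and Lemma 7(c) with $u=N$ on $\mathcal B$. The left side of (5) is then at most $C\tau|\tilde W-w_0|+2\tau N\mathbf 1_{\mathcal B}$ in absolute value, which proves (5).

The same argument for a background row gives
$$\sigma_2(k_c^TW)=\bar g+O_*(\tau\sqrt N),\qquad\bar g=\sigma_2(N\mu\rho)\ge c\tau N .$$
Let $V=v^TW$. Then $V=\mathbb EV+O_*(\sqrt N)$, and
$$\operatorname{Var}V=N\Big[(v^Tk_r)^2\operatorname{Var}(G\sigma_1(G))+\big(1-(v^Tk_r)^2\big)\mathbb E\sigma_1(G)^2\Big]\ge cN .$$
Here we used that $G\sigma_1(G)$ is at most $1$ when $|G|\le1$ and at least $2$ when $|G|\ge2$. Since $\|F(W)-\bar gV\|_2\le C\tau(N+\sqrt N|\mathbb EV|)$, there are constants $c_1,C_1$ such that
$$\sqrt{\operatorname{Var}F(W)}\ge\tau\sqrt N\big(c_1N-C_1\sqrt N-C_1|\mathbb EV|\big),$$
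$$|\mathbb EF(W)|\ge\tau\big(c_1N-C_1\sqrt N\big)|\mathbb EV|-C_1\tau N .$$
For large $N$, the first inequality gives (II) if $|\mathbb EV|\le c_1N/(2C_1)$, and the second gives it otherwise. ∎

### B.2 Proof of Proposition 2

The assumptions imply $\ell\to\infty$ and $N\lambda_r=o(\ell)$. Clearly $g_1\to1$ in probability. Since $k_c^T\tilde W_1=g_1k_c^TX_\star+O_*(N\lambda_r)$, also $g_2\to1$ in probability. The first term of (2) vanishes by bounded convergence.

The background tokens in the informative row contribute at most $CN\lambda_r^2$ to the second term. For any other row, define $A,B$ as in (6) with $\sigma_1=\operatorname{erf}(\lambda_r\,\cdot)$. Then $A=O_*(N\lambda_r)$ and $B=O_*(N\lambda_r^2)$. That row contributes
$$\mathbb E\big[\operatorname{erf}^2(\lambda_ck_c^TW_1)B\big]\le C\lambda_c^2\,\mathbb E[(\rho^2A^2+B)B]\le C\lambda_c^2\lambda_r^4(\rho^2N^3+N^2).$$
Summing over the rows completes the proof. ∎

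## C Proofs for Section 4

### C.1 Upper bounds in Theorem 4

Take $v=v^*$. We have $\Omega_0=1$ and $\tilde\Omega_0=0$. The variable $\Omega_s^2$ is a sum of $n_s$ copies of $\sigma_s(k_s^TW_{s-1})^2\Omega_{s-1}^2$. Likewise, $\tilde\Omega_s^2$ equals $g_s^2\tilde\Omega_{s-1}^2$ plus $n_s-1$ such copies. So, for $p\ge2$,
$$\|\Omega_s\|_p\le\sqrt{n_s}\,\|\sigma_s(k_s^TW_{s-1})\Omega_{s-1}\|_p,\qquad\|\tilde\Omega_s\|_p\le\|g_s\tilde\Omega_{s-1}\|_p+\|\Omega_s\|_p.\tag{7}$$
By (2) and (7), to prove $\mathcal E\le Ce^2$ for some $e\le1$, it suffices to show
$$\Omega_s=O_*(e),\qquad g_s=1+O_*(e)\qquad(1\le s\le q).\tag{8}$$

**Orthogonal keys.** Choose orthonormal keys orthogonal to $v^*$, with fixed $\kappa_s>0$. For Theorem 4, take $\kappa_s=q^{-1/2}$. For Theorem 3, the prescribed alignments are possible because $d\ge4$ and $\kappa_r^2+\kappa_c^2\le1$.

Set $\sigma_s(x)=x/(\kappa_s\ell)$ and assume $e^2:=\max_{s\ge1}\Gamma_s\le1$. Note that $e\ge1/\ell$. The weights before stage $s$ are independent of the coordinates along $k_s$. Hence $k_s^TW_{s-1}$ is $\Omega_{s-1}$ times a standard Gaussian, and (7) gives $\Omega_s=O_*(\sqrt{\Gamma_s})$ by induction. For the same reason,
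$$g_s=g_1\cdots g_{s-1}\Big(1+\frac{\gamma Z}{\kappa_s\ell}\Big)+\frac{\tilde\Omega_{s-1}Z'}{\kappa_s\ell}$$
with $Z,Z'$ standard Gaussian. Induction with (7) now gives (8).

**Shared key.** Take all keys equal to $k^*$. Put $U_s=W_s^Tk^*$, $\tilde U_s=\tilde W_s^Tk^*$ and $\bar u_s=\mathbb E\tilde U_s$, and define $\sigma_{s+1}(x)=x/\bar u_s$ recursively. Let $u_s=\sqrt{L_s\Delta_s}$, so that $u_s=n_su_{s-1}/R_{s-1}$. We claim that
$$\|U_s\|_2\asymp u_s,\qquad U_s-\mathbb EU_s=O_*(\sqrt{\Delta_s}),\qquad\Omega_s=O_*(\sqrt{\Delta_s}),$$
$$\bar u_s\asymp R_su_s,\qquad\tilde U_s=\bar u_s(1+O_*(1/\ell)).$$

These statements hold for $s=0$. Assume them for $s-1$. Then $U_{s-1}=O_*(u_{s-1})$, so the background gate $U_{s-1}/\bar u_{s-1}$ is $O_*(1/R_{s-1})$. The summand $U_{s-1}^2/\bar u_{s-1}$ has mean $\asymp u_s/n_s$. It deviates from that mean by
$$O_*(\sqrt{\Delta_{s-1}}/R_{s-1})=O_*(\sqrt{\Delta_s/n_s}).$$
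Summation and (7) give the first three statements.

Next, $\tilde U_s=\tilde U_{s-1}^2/\bar u_{s-1}+S_s^Tk^*$. Therefore
$$\bar u_s\asymp\bar u_{s-1}+u_s\asymp(R_{s-1}^2/n_s+1)u_s\asymp R_su_s,$$
and $\tilde U_s-\bar u_s=O_*(\bar u_{s-1}/\ell+u_s/\sqrt{L_s})$. Since $n_tR_t^2\ge R_{t-1}^2$ for all $t$, we have $R_s\sqrt{L_s}\ge\ell$. This proves the last statement.

The claim gives (8) with $e^2=\max_{s\ge1}\Delta_s\ge\ell^{-2}$. ∎

### C.2 Lower bounds in Theorem 4

Both lower bounds follow from the next lemma. Its case $s=1$ places no restriction on the keys.

**Lemma 6.** *If $k_1=\dots=k_s=k$, then $\mathcal E\ge c(1\wedge\Delta_s)$.*

The proof shows that $S_s$ blurs $\tilde W_s$ at scale $\sqrt{L_s}$ in every direction, while $y$ moves $\tilde W_s$ at speed at most $CR_0\cdots R_{s-1}$.

Normalize so that $\sigma_t(L_{t-1})=1$ for all $t$. For $H\ge1$, define
$$\mathcal G_t(H)=\{w:\ |k^Tw|\ge L_t/H,\ |w|\le HL_t\}.$$

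**Step 1: size of the background.** *For each $\theta>0$ there is $H=H(\theta,q)$ such that each $W_t$ with $0\le t<s$, and each $S_t$ with $1\le t<s$, lies in $\mathcal G_t(H)$ with probability at least $1-\theta$.*

Lemma 7(a) gives $|\phi_t(w)|\le(1+|w|/L_{t-1})|w|$. By induction, $W_t$ and $S_t$ are $O_*(L_t)$, which handles the upper constraint.

For the lower constraint, note that $k^T\phi_t(w)\ge0$ always. Moreover, $k^T\phi_t(w)\ge a^2L_{t-1}$ if $|k^Tw|\ge aL_{t-1}$ with $a\le1$. Suppose that $W_{t-1}$ fails this condition with probability at most $\theta'$. By Markov's inequality, at least half of the summands of $W_t$ (or of $S_t$) satisfy it with probability at least $1-2\theta'$. There are at least $n_t/2$ summands, so the sum then has $k$-coordinate at least $a^2L_t/4$. Induction from the Gaussian $W_0$ proves the claim.

**Step 2: the background has a uniform component.** Call a random vector *$(\zeta,h)$-spread* if its law dominates $\zeta$ times a mixture of uniform laws on axis-parallel cubes of side $h$. By subdividing the cubes, such a vector is also $(\zeta,h/j)$-spread for every positive integer $j$.

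We claim that $W_t$ and $S_t$ are $(c,c'\sqrt{L_t})$-spread for $1\le t\le s$. The Gaussian $W_0$ is $(c,1)$-spread. Suppose that $W_{t-1}$ is $(\zeta,c'\sqrt{L_{t-1}})$-spread, and take $H$ from Step 1 with $\theta=\zeta/2$. Subdivide so that the cubes have diameter at most $L_{t-1}/(2H)$ and side $h\asymp\sqrt{L_{t-1}}$. The cubes that meet $\mathcal G_{t-1}(H)$ carry at least half of the mixture, and they lie inside $\mathcal G_{t-1}(2H)$.

The map $\phi_t$ is a $C^1$ diffeomorphism from either half-space $\{\pm k^Tw>0\}$ onto $\{k^Tw>0\}$. Put $u=k^Tw$, $P=wk^T/u$ and $\chi=u\sigma_t'(u)/\sigma_t(u)\in[0,1]$. Since $P^2=P$,
$$D\phi_t=\sigma_t(u)(I+\chi P),\qquad(D\phi_t)^{-1}=\frac1{\sigma_t(u)}\Big(I-\frac\chi{1+\chi}P\Big).\tag{9}$$
On $\mathcal G_{t-1}(2H)$ we have $\|P\|\le4H^2$ and $1/(2H)\le|\sigma_t(u)|\le2H$. So both matrices in (9) are bounded there by a constant.

Consider a retained cube and a segment of length $ch$ starting at the image of its center. By the bound on $(D\phi_t)^{-1}$, the preimage of this segment is too short to leave the cube. So the image of the cube contains a cube of side $ch$. By the bound on $D\phi_t$, the image of the uniform law has density at least $ch^{-d}$ there. Hence $\phi_t(W_{t-1})$ is $(c,c'\sqrt{L_{t-1}})$-spread, and Lemma 9 completes the induction.

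**Step 3: sensitivity to the target.** Write $X_\star=X'+yv^*$, where $X'$ is independent of $y$. Put $\eta=k^Tv^*$ and $z=k^TX_\star$. For a large constant $H$, the event
$$\mathcal H=\{|X'|\le H\ell,\ \ S_t\in\mathcal G_t(H)\text{ for }1\le t<s\}$$
has probability at least $1/2$. Fix $X',S_1,\dots,S_{s-1}$ in this event. Choose $J=[1,3]$ or $J=[-3,-1]$ so that $\eta y\,k^TX'\ge0$ for $y\in J$. Then $|z|\ge|\eta|$ on $J$, and almost surely $z$ does not vanish there.

Let $y\in J$. By induction,
$$|g_t|\le CR_{t-1}\quad(t\le s),\qquad|\tilde W_t|\le CR_tL_t\quad(t<s),$$
because $|\tilde W_0|\le C\ell$ and $|\tilde W_t|\le CR_{t-1}^2L_{t-1}+HL_t$.

Put $\tilde U_t=k^T\tilde W_t$. For $1\le t<s$, both terms of $\tilde W_t=\phi_t(\tilde W_{t-1})+S_t$ have a positive $k$-coordinate. Also, $\phi_t$ preserves the ratio $|w|/|k^Tw|$. Consequently
$$|\tilde W_t|/|\tilde U_t|\le\max(H^2,|X_\star|/|z|)\qquad(0\le t<s).$$
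By (9), for some $\chi_t\in[0,1]$,
$$\partial_y\tilde W_t=g_t\Big(\partial_y\tilde W_{t-1}+\chi_t\,\partial_y\tilde U_{t-1}\,\frac{\tilde W_{t-1}}{\tilde U_{t-1}}\Big).$$
Taking $k$-coordinates gives $|\partial_y\tilde U_t|\le2^t|\eta\,g_1\cdots g_t|$. Substituting this back and iterating gives
$$|\partial_y\tilde W_s|\le C|g_1\cdots g_s|\big(1+|\eta||X_\star|/|z|\big).$$
Since $|z|\ge|\eta|$, Lemma 7(a) gives $|g_1\eta/z|\le\sigma_1(|\eta|)\le1$. Therefore, on $J$,
$$|\partial_y\tilde W_s|\le C|g_2\cdots g_s|\,(|g_1|+|X_\star|)\le CR_0\cdots R_{s-1}=C\sqrt{L_s/\Delta_s}.\tag{10}$$

**Step 4: two-point argument.** On $\mathcal H$, condition on $X'$ and on all $S_t$ with $t\ne s$. Then $T=f(\Psi(y)+S_s)$ for a fixed function $f$, where $\Psi(y)=\phi_s(\tilde W_{s-1})$. Let $r(y)$ be the conditional excess risk given $y$.

By Step 2, $S_s$ is $(\zeta,h)$-spread with $\zeta\ge c$ and $h\asymp\sqrt{L_s}$. By (10), we can choose $b=c(1\wedge\sqrt{\Delta_s})\le1$ so that $|\Psi(y+b)-\Psi(y)|\le h/2$ for all $y$ in the left half of $J$.

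The two corresponding translates of each cube overlap in at least a fraction $2^{-d}$ of their volume. At each point of the overlap, $(y-f)^2+(y+b-f)^2\ge b^2/2$. Thus
$$r(y)+r(y+b)\ge\zeta\,2^{-d-1}b^2 .$$
Integrate over the left half of $J$. The density of $y$ is bounded below on $J$ and $\mathbb P(\mathcal H)\ge1/2$, so $\mathcal E\ge cb^2$. ∎

### C.3 Proof of Corollary 5

The free-key statement is immediate from Theorem 4. For the shared key, each $\Delta_s$ is nonincreasing in $\ell$ and $\alpha_q<1$, so it suffices to treat $\ell\le n$.

By induction, $R_t=\max(1,n(\ell/n)^{2^t})$. The second argument is nonincreasing in $t$, so
$$R_0\cdots R_{q-1}=\max_{1\le s\le q}n^s(\ell/n)^{2^s-1},\qquad\Delta_q=\min_{1\le s\le q}n^{q-2s}(n/\ell)^{2^{s+1}-2}.$$
Thus $\Delta_q\to0$ exactly when $\ell\gg n^{\alpha_q}$. The ratios $\Delta_s/\Delta_{s-1}=n/R_{s-1}^2$ are nondecreasing, which gives $\Delta_s\le\Delta_q^{s/q}$. So $\Delta_q\to0$ if and only if $\max_{s\ge1}\Delta_s\to0$. ∎

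## D Technical lemmas

**Lemma 7.** *Let $\sigma\in\mathcal A$ and $u>0$.*

*(a) $\sigma(u)\min(1,|x|/u)\le|\sigma(x)|\le\sigma(u)\max(1,|x|/u)$.*

*(b) $0\le x\sigma'(x)/\sigma(x)\le1$ for $x\ne0$, and $\sigma$ is $(\sigma(u)/u)$-Lipschitz on $[u,\infty)$.*

*(c) $|\sigma(x)-\sigma(x')|\le2\sigma(u)(1+|x-x'|/u)$.*

*Proof.* On $(0,\infty)$, $\sigma$ is positive and nondecreasing, and $\sigma(x)/x$ is nonincreasing. This gives (a) and (b). Next, $|\sigma(x)-\sigma(x')|\le2\sigma(|x-x'|)$, by subadditivity if the signs agree and by monotonicity otherwise. Then (a) gives (c). ∎

**Lemma 8.** *(a) If $K\sim\mathrm{Bin}(n,\zeta)$ with $n\ge1$, then $\mathbb P(K\ge n\zeta/2)\ge\zeta/8$.*

*(b) If $U$ is Gaussian, possibly degenerate, and $\mathbb EU^2=1$, then $\mathbb P(|U|\le1/8)\le1/4$.*

*Proof.* Part (a) follows from the Paley–Zygmund inequality and $\mathbb EK^2\le n^2\zeta^2+n\zeta$.

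For (b), the degenerate case is clear. Otherwise it suffices to bound the density by $1$ on $[-1/8,1/8]$. This holds if the variance is at least $1/2$. If not, the mean is at distance at least $1/2$ from the interval, and a Gaussian density at distance $x$ from its mean is at most $1/(x\sqrt{2\pi\mathrm e})$. ∎

**Lemma 9.** *The sum of $n\ge1$ independent copies of a $(\zeta,h)$-spread vector in $\mathbb R^d$ is $(c,c'h\sqrt n)$-spread, where $c,c'>0$ depend only on $\zeta$ and $d$.*

*Proof.* Generate each copy by tossing a coin with success probability $\zeta$. On success, the copy is a random center plus an independent uniform vector on $[-h/2,h/2]^d$. By Lemma 8(a), there are at least $K=\lceil n\zeta/2\rceil$ successes with probability at least $\zeta/8$. On this event, condition on everything except the uniform parts of the first $K$ successes.

A sum of $K$ independent uniforms on $[-1/2,1/2]$ has density at least $c/\sqrt K$ on $[-c\sqrt K,c\sqrt K]$. For large $K$, this holds because the standardized density converges uniformly to the normal density (Feller, 1971, §XV.5). For each of the finitely many remaining $K$, the density is bounded below near $0$. Apply this bound to each coordinate and use $n\zeta/2\le K\le n$. ∎
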